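# On the Classification of Natural Criteria in Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We call a preorder on the nonempty compact subsets of an ordered space a natural criterion if it extends the order of points, is closed, and is compatible with unions. Over a compact space we determine all natural criteria: they compare sets through the values of finite games in which cooperative and hostile followers move in turn. We then characterize Kuroiwa's $l$- and $u$-relations. On $L^p[0,1]$, $1\le p<\infty$, these two and their intersection are the only natural criteria preserved by the continuous order automorphisms. On $\mathbf R^n$, the number of natural criteria preserved by increasing changes of each coordinate is 3 for $n=1$, 20 for $n=2$, and the continuum for $n\ge3$.

## 1. Axioms for Criteria of Set-Valued Optimization

Let $Z$ be a Hausdorff space with a closed partial order $\le$, for instance a subset of a normed space ordered by a closed pointed convex cone $K$. Let $\mathcal K(Z)$ be the family of its nonempty compact subsets. It carries the Vietoris topology, which is that of the Hausdorff distance when $Z$ is metric. For $F:S\to\mathcal K(Z)$, consider

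$$\text{(SP)}\qquad\text{Minimize}\quad F(x)\qquad\text{subject to}\quad x\in S.$$

The problem acquires a meaning once a preorder $\preceq$ on $\mathcal K(Z)$ is chosen: $x_0\in S$ is minimal if $F(x)\preceq F(x_0)$, $x\in S$, implies $F(x_0)\preceq F(x)$. From the six set relations of [9], Kuroiwa [8] selected two as natural.

**Definition 1.1. (Kuroiwa's Relations)** For $A,B\in\mathcal K(Z)$,

- $A\le^lB$ if every point of $B$ lies above a point of $A$;
- $A\le^uB$ if every point of $A$ lies below a point of $B$;
- $A\le^sB$ if both hold.

Much of set optimization rests on these relations [4], and further ones have been proposed, for example in [5]. We ask which criteria are possible at all, and what singles out Kuroiwa's. The word "natural" is used informally in [8]. We give it the following meaning.

**Definition 1.2. (Natural Criteria)** A preorder $\preceq$ on $\mathcal K(Z)$ is a *natural criterion* if

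- **(N1)** $\{a\}\preceq\{b\}$ if and only if $a\le b$;
- **(N2)** $\preceq$ is closed in $\mathcal K(Z)\times\mathcal K(Z)$;
- **(N3)** $A\preceq B$ implies $A\cup C\preceq B\cup C$ for every $C\in\mathcal K(Z)$.

Axiom (N3) is the principle of optimality. If an opponent may choose between two branches of a game, improving the outcome set of one branch improves the whole. The three relations of Definition 1.1 are natural criteria. We say that a map $f$ *preserves* $\preceq$ if $A\preceq B$ implies $f(A)\preceq f(B)$.

**Example. (Relay Game)** In [8], the relations $\le^l$ and $\le^u$ are motivated by a leader who faces a cooperative or a hostile follower; see also [3]. Suppose instead that there are several followers in a row. The leader chooses a set $A$. Each follower either picks a point of $A$, which ends the game, or passes to the next one. The last must pick. If follower $j$ picks $a$, the leader loses $g_j(a)$. Followers of type $l$ minimize this loss, and followers of type $u$ maximize it.

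**Definition 1.3. (Relays)** A *relay* $\Gamma$ is a finite sequence of followers $1,\dots,m$, each with a type, $l$ or $u$, and a continuous isotone function $g_j:Z\to[0,1]$. Put $g_j[A]=\min_Ag_j$ for type $l$ and $g_j[A]=\max_Ag_j$ for type $u$. The *value* of $\Gamma$ is $v_\Gamma(A)=v_1$, where $v_m=g_m[A]$ and

$$v_j=\begin{cases}\min\{g_j[A],v_{j+1}\}&\text{if $j$ has type } l,\\ \max\{g_j[A],v_{j+1}\}&\text{if $j$ has type } u.\end{cases}$$

A family of relays is *hereditary* if it contains the nonempty initial segments of its members.

Our main result, Theorem 3.1, says that for compact $Z$ every natural criterion is given by a hereditary family of relays. Thus Kuroiwa's two attitudes generate all natural criteria, provided they are allowed to alternate. Section 4 gives symmetry assumptions under which only his relations remain. Section 5 counts the ordinal criteria on $\mathbf R^n$.

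The closest earlier results concern relays of length one. Kreps [7] obtained a representation by cooperative followers for finite $Z$, assuming that larger sets are better. Crespi, Hamel, Rocca and Schrage [2] study the set relations generated by infima or suprema of scalar functions. Corollary 3.1 identifies exactly when length one suffices. Axioms for ranking sets, mostly over completely ordered alternatives, are surveyed in [1]. A discrete counterpart of Section 4 is the description of the preorders on the powerset monad by Katsumata and Sato [6].

## 2. Natural Hulls and Their Semicontinuity

Three classical results lie behind our argument.

(i) If $Z$ is compact, every continuous isotone function from a closed subset of $Z$ into $[0,1]$ extends to such a function on $Z$. (Nachbin, [11])

(ii) If every point of a compact semilattice has a base of neighborhoods which are subsemilattices, then continuous homomorphisms into $[0,1]$ separate points. (Lawson, [10])

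(iii) If a family of nonempty subsets of a finite set and its complement are both closed under unions, then membership in it is decided by the parity of the highest priority present, for suitable priorities. (Zielonka, [12])

Only (i) is used as a tool. Proposition 2.3 adapts the Urysohn argument behind (ii), and the layers in Section 3 resemble those in (iii).

Recall that a decreasing net in $\mathcal K(Z)$ converges to its intersection. An increasing net inside a compact set converges to the closure of its union.

**Proposition 2.1.** For every natural criterion, $A\le^sB$ implies $A\preceq B$.

*Proof.* Take finitely many pairs $(a_i,b_i)\in A\times B$ with $a_i\le b_i$. Replacing one point at a time, (N1) and (N3) give $\{a_i\}_i\preceq\{b_i\}_i$. As the finite set of pairs grows, the two sides converge to $A$ and $B$. Apply (N2). ∎

In the rest of this section, $Z$ is compact and $\preceq$ is a natural criterion.

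**Definition 2.1. ($u$-Hull & $l$-Hull)** For $C\subset R$ in $\mathcal K(Z)$,

- $H^u_R(C)$ is the largest compact $H$ with $C\subset H\subset R$ and $H\preceq C$;
- $H^l_R(C)$ is the largest compact $H$ with $C\subset H\subset R$ and $C\preceq H$.

These sets exist. If $H$ and $H'$ qualify for the first definition, then $H\cup H'\preceq C\cup H'=H'\preceq C$. So the qualifying sets form an increasing net, and its limit qualifies by (N2). Reversing both $\le$ and $\preceq$ exchanges $l$ and $u$, so each statement about one type has a dual about the other.

**Proposition 2.2.** The $u$-hull has the following properties.

(a) It is increasing in $C$ and in $R$, and $H^u_R(H^u_R(C))=H^u_R(C)$.

(b) If $A\subset R$, $A\preceq B$ and $B\subset H^u_R(C)$, then $A\subset H^u_R(C)$.

(c) If $C_\lambda\subset R_\lambda$ are decreasing nets with intersections $C$ and $R$, then $\bigcap_\lambda H^u_{R_\lambda}(C_\lambda)=H^u_R(C)$.

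*Proof.* Let $H=H^u_R(C)$. If $C\subset C'$, then $H\cup C'\preceq C'$, which gives monotonicity in $C$. Monotonicity in $R$ is clear, and transitivity gives the rest of (a). In (b), we have $A\cup H\preceq B\cup H=H\preceq C$. In (c), the hulls decrease to a set $H'$ with $H\subset H'\subset R$, and (N2) gives $H'\preceq C$. ∎

Call a continuous function $g$ *$u$-monotone on $R$* if $\max_Ag\le\max_Bg$ whenever $A,B\subset R$ and $A\preceq B$. Define *$l$-monotone* in the same way with minima.

**Proposition 2.3. (Separation)** Let $V$ be an open set containing $H^u_R(C)$. There is a continuous isotone $g:Z\to[0,1]$ which is $u$-monotone on $R$, with $g=0$ on $C$ and $g=1$ on $R\setminus V$. Dually, if $V\supset H^l_R(C)$, there is such a function which is $l$-monotone on $R$, with $g=1$ on $C$ and $g=0$ on $R\setminus V$.

*Proof.* Work in $R$, and call a set of the form $H^u_R(\cdot)$ a hull. Let $H$ be a hull and $W\supset H$ be open. The closed neighborhoods $N$ of $H$ decrease to $H$. By Proposition 2.2 (a), (c) and compactness, some $H'=H^u_R(N)$ satisfies $H\subset\operatorname{int}H'\subset H'\subset W$.

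Repeating this, we find hulls $H_r$, for dyadic $r\in[0,1]$, such that $H_0=H^u_R(C)$, $H_1\subset V$, and $H_r\subset\operatorname{int}H_{r'}$ for $r<r'$. Put $g(z)=\inf\{r: z\in H_r\}$, with $\inf\emptyset=1$. As in Urysohn's lemma, $g$ is continuous on $R$.

Let $A,B\subset R$, $A\preceq B$ and $\max_Bg<r$. Then $B\subset H_r$, so $A\subset H_r$ by Proposition 2.2 (b). Hence $g$ is $u$-monotone on $R$. By (N1) it is isotone on $R$, and (i) extends it to $Z$. For the dual statement, reverse both orders and take $1-g$. ∎

## 3. Representation Theorem for Natural Criteria

**Theorem 3.1. (Representation by Relays)** Let $Z$ be compact, and let $\preceq$ be a preorder on $\mathcal K(Z)$ satisfying (N1). Then $\preceq$ is a natural criterion if and only if there is a hereditary family $\mathcal G$ of relays such that

$$A\preceq B\iff v_\Gamma(A)\le v_\Gamma(B)\quad\text{for all }\Gamma\in\mathcal G.\tag{1}$$

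If $Z$ is also metrizable, $\mathcal G$ can be taken countable.

In particular, the minimal solutions of (SP) are then the Pareto minimal points of the objectives $v_\Gamma\circ F$.

Fix a relay $\Gamma$ and $t\in(0,1)$. Put $E_j=\{g_j\le t\}$ for type $l$ and $E_j=\{g_j>t\}$ for type $u$. The *index* $i(A)$ is the least $j$ such that $A$ meets $E_j$, or $\infty$ if there is none.

**Lemma 3.1.** We have $v_{\Gamma'}(A)\le v_{\Gamma'}(B)$ for all nonempty initial segments $\Gamma'$ of $\Gamma$ if and only if, for every $t\in(0,1)$,

$$\begin{aligned}i(A)<i(B)&\ \Rightarrow\ \text{follower } i(A)\text{ has type }l,\\ i(B)<i(A)&\ \Rightarrow\ \text{follower } i(B)\text{ has type }u.\end{aligned}\tag{2}$$

*Proof.* Let $\Gamma'$ have length $j$. By the recursion, if $i(A)\le j$, then $v_{\Gamma'}(A)>t$ exactly when follower $i(A)$ has type $u$. If $i(A)>j$, then $v_{\Gamma'}(A)>t$ exactly when follower $j$ has type $l$.

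So (2) rules out $v_{\Gamma'}(A)>t\ge v_{\Gamma'}(B)$. If (2) fails, this inequality holds for $j=\min\{i(A),i(B)\}$. ∎

*Proof of Theorem 3.1.* Assume (1). The functions $v_\Gamma$ are continuous, which gives (N2). Since $i(A\cup C)=\min\{i(A),i(C)\}$, condition (2) passes from $(A,B)$ to $(A\cup C,B\cup C)$. This gives (N3).

Now let $\preceq$ be a natural criterion.

*Step 1: admissible relays.* The *region* of a relay is the closure of

$$\{z:\ g_j(z)<1\text{ for all $j$ of type }u,\ \ g_j(z)>0\text{ for all $j$ of type }l\}.$$

The empty sequence has region $Z$. Call a relay *admissible* if each $g_j$ is monotone, in the sense of its type, on the region of the first $j-1$ followers. The nonempty admissible relays form a hereditary family $\mathcal G$.

Let $\Gamma\in\mathcal G$ and $A\preceq B$. Suppose that $i(A)\ne i(B)$ for some $t$, and let $j$ be the smaller index. Both sets miss $E_1,\dots,E_{j-1}$, so they lie in the region of the first $j-1$ followers. Hence $g_j[A]\le g_j[B]$, which yields (2). By Lemma 3.1, $v_\Gamma(A)\le v_\Gamma(B)$.

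*Step 2: the smallest region.* Fix $A\not\preceq B$ and put $C=A\cup B$. A *gate* is an admissible relay, possibly empty, whose functions of type $u$ equal $0$ on $C$ and whose functions of type $l$ equal $1$ on $C$. Its region contains $C$.

The concatenation of two gates is a gate, and its region lies in both of their regions. So the regions $R$ of gates form a decreasing net. Let $R_*\supset C$ be its intersection.

Let $R$ be the region of a gate and $z\notin H^u_R(C)$. Choose an open $V\supset H^u_R(C)$ with $z\notin\operatorname{cl}V$. Append the follower of type $u$ given by Proposition 2.3. The result is a gate whose region lies in $\operatorname{cl}V$, so $z\notin R_*$.

Thus $R_*\subset H^u_R(C)$ for every such $R$, and Proposition 2.2 (c) gives $H^u_{R_*}(C)=R_*$. Together with the dual statement, this shows

$$R_*\preceq C\preceq R_*.\tag{3}$$

*Step 3: the last follower.* Put $H=H^u_{R_*}(B)$ and $H'=H^l_{R_*}(A)$. If both contained $C$, then (3) and (N3) would give

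$$A\preceq H'=C\cup H'\preceq R_*=R_*\cup H\preceq C\cup H=H\preceq B.$$

So one of them does not. Suppose that $a\in A\setminus H$; the other case is dual. By Proposition 2.2 (c), $a\notin H^u_R(B)$ for the region $R$ of some gate. Proposition 2.3 provides a function $g$, $u$-monotone on $R$, with $g=0$ on $B$ and $g(a)=1$.

Append $g$ to the gate, with type $u$, to obtain $\Gamma\in\mathcal G$. The followers of the gate do not affect the value of a subset of $C$. Hence $v_\Gamma(A)=1$ and $v_\Gamma(B)=0$, and (1) is proved.

If $Z$ is metrizable, countably many of the open sets $\{(A,B):v_\Gamma(A)>v_\Gamma(B)\}$ cover the complement of $\preceq$. Keep the corresponding relays and their initial segments. ∎

**Corollary 3.1. (Relays of Length One)** Let $Z$ be compact. A natural criterion is represented by relays of length one if and only if it satisfies

- **(N4)** for $A\subset C\subset B$, $A\preceq B$ implies $A\preceq C$, and $B\preceq A$ implies $C\preceq A$.

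*Proof.* Comparison of minima, or of maxima, satisfies (N4). Conversely, assume (N4). If $B\subset H^l_Z(A)$ and $A\subset H^u_Z(B)$, then $A\preceq A\cup B\preceq B$. So when $A\not\preceq B$, Proposition 2.3 with $R=Z$ gives an admissible relay of length one with $v_\Gamma(A)>v_\Gamma(B)$. ∎

**Example. (No Bound on the Length)** Let $Z=\{z_1,\dots,z_{m+1}\}\subset\mathbf R$, where $z_j=(-1)^j/j$. Compare two sets by comparing their elements of largest modulus. This is a natural criterion. We show that every family in (1) contains a relay of length at least $m$.

Take a member of length less than $m$, fix $t$, and put $T_j=\{z_j,\dots,z_{m+1}\}$. Suppose that $T_j$ misses $E_1,\dots,E_{j-1}$. For $y,y'\in T_{j+1}$,

$$\{\min T_j,y\}\preceq\{y'\}\preceq\{\max T_j,y\}.$$

If $y\in E_j$ and $y'\notin E_j$, then (2) would give follower $j$ both types. So $E_j$ contains $T_{j+1}$ or misses it. By induction, $\{z_m\}$ and $\{z_{m+1}\}$ have the same index for every $t$, and hence the same value. By (N1), some longer relay must distinguish them.

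## 4. Uniqueness Theorems for Kuroiwa's Criteria

Let $Y$ be a normed space ordered by a closed pointed convex cone $K\ne\{0\}$. A preorder on $\mathcal K(Y)$ is *additive* if $A\preceq B$ implies $A+C\preceq B+C$. A natural criterion preserved by translations is additive: use (N3) for finite $C$, and then (N2). The first theorem needs only additivity in place of (N3).

**Theorem 4.1. (Uniqueness 1)** Let $Y$ be $L^p[0,1]$, $1\le p<\infty$, or $\mathbf R^n$, with the usual order. Let $\preceq$ be an additive preorder on $\mathcal K(Y)$ satisfying (N1) and (N2). Assume that it is preserved by

- $y\mapsto\phi\circ y$, for every increasing bijection $\phi$ of $\mathbf R$ with finitely many affine pieces;
- in the case of $L^p$, $y\mapsto y\circ\theta$ for every measure-preserving automorphism $\theta$ of $[0,1]$;
- in the case of $\mathbf R^n$, at least one matrix with all entries positive.

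Then $\preceq$ is $\le^l$, $\le^u$ or $\le^s$.

**Theorem 4.2. (Uniqueness 2)** Assume $\operatorname{int}K\neq\emptyset$. Let a natural criterion on $Y$ be preserved by translations and by all continuous linear $T:Y\to Y$ with $T(K)\subset K$. Then, on convex compact sets, it coincides with $\le^l$, $\le^u$ or $\le^s$.

For both theorems, it suffices to prove that $\le^s$ implies $\preceq$, and that

**(D)** if $A\preceq B$ and $A\not\le^lB$ for one pair (a convex pair in Theorem 4.2), then $\le^u$ implies $\preceq$.

Indeed, the relation $-B\preceq-A$ satisfies the same hypotheses, so (D) also holds with $l$ and $u$ exchanged. The two conclusions cannot both hold, since $\{k\}\le^u\{0,k\}\le^l\{0\}$ for $k\in K\setminus\{0\}$ would contradict (N1). This leaves the three stated cases.

*Proof of Theorem 4.1.* By (N2), applied to $\phi(t)+\varepsilon t$, we may use all continuous nondecreasing piecewise affine $\phi$. Put $\phi_\delta(t)=\min\{1,\max\{0,t/\delta\}\}$.

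*Step 1: $\le^s$ implies $\preceq$.* Identify the functions constant on the cells of a finite partition with $\mathbf R^n$. On finite subsets of this space, $\preceq$ is preserved by every map $(\phi_1,\dots,\phi_n)$ with nondecreasing coordinates. To see this, translate by $M(1,\dots,n)$ for large $M$. Then apply a single nondecreasing $\phi$ with $\phi(t+iM)=\phi_i(t)+iM$ at the finitely many relevant values, and translate back.

Let $a\le b$ in $\mathbf R^n$ and let $C\subset\mathbf R^n$ be finite. We claim that $C\cup\{a\}\preceq C\cup\{b\}$. Moving in finitely many steps, we may assume that $a$ and $b$ differ in exactly one coordinate $i$, and that $c_i\notin(a_i,b_i)$ for all $c\in C$. Put $d=(a+b)/2$ and

$$D=\{0\}\cup\{M(c-d):c\in C\}.$$

Additivity gives $a+D\preceq b+D$. For $j\ne i$, let $\phi_j(t)=d_j+(t-d_j)/M$. For large $M$, there is a nondecreasing $\phi_i$ which is the identity on $[a_i,b_i]$ and equals $c_i$ on $[a_i,b_i]+M(c_i-d_i)$ for each $c\in C$. Applying these maps proves the claim.

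Now let $A\le^sB$. Choose finitely many pairs $a_k\le b_k$ of simple functions such that $\{a_k\}_k$ and $\{b_k\}_k$ approximate $A$ and $B$. The claim gives $\{a_k\}_k\preceq\{b_k\}_k$, and (N2) gives $A\preceq B$.

*Step 2: amplifying one violation.* Let $A\preceq B$ and $b\in B\setminus(A+K)$. Translate so that $b=0$. We show that

$$\{1\}\preceq\{0,1\},\tag{4}$$

where $1$ denotes the constant function.

In $L^p$, the sets $\{y:|\{y>\delta\}|>\delta\}$ are open and cover $A$ as $\delta\downarrow0$. So one of them contains $A$. The members of $A'=\phi_\delta(A)$ take values in $[0,1]$, and each equals $1$ on a set of measure at least $\delta$. By Step 1,

$$A'\preceq\phi_\delta(B)\preceq\{0,1\}.$$

Composition with any measure-preserving map $\theta$, invertible or not, preserves $\preceq$. Indeed, choose automorphisms which carry $\theta^{-1}(J)$ onto $J$ for every dyadic interval $J$ of length $2^{-k}$. Their composition operators are isometries converging strongly to that of $\theta$. The convergence is therefore uniform on compact sets, and (N2) applies.

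Take independent uniformly distributed maps $\theta_1,\dots,\theta_N$ of $[0,1]$ into itself. Additivity gives

$$A'\circ\theta_1+\dots+A'\circ\theta_N\preceq\{0,1,\dots,N\}.$$

Apply $\phi_1$. The right side becomes $\{0,1\}$. By independence, every member of the left side then equals $1$ outside a set of measure at most $(1-\delta)^N$. Letting $N\to\infty$ gives (4).

In $\mathbf R^n$, we obtain in the same way a set $A'\subset[0,1]^n$ with $A'\preceq\{0,1\}$, each member of which has a coordinate equal to $1$. Apply the positive matrix and then $\phi_\eta$, where $\eta$ is its least entry. This gives (4).

*Step 3: proof of (D).* Rescaling (4) gives $\{0\}\preceq\{-M,0\}$ for all $M>0$. If $A\le^uB$ are finite sets of simple functions, then $A\preceq A\cup(A-M)\le^sB$ for large $M$. Every compact pair with $A\le^uB$ is a limit of such pairs, so (N2) gives (D). ∎

*Proof of Theorem 4.2.* By Proposition 2.1, only (D) is needed. Let $A\preceq B$ be convex and $b\in B\setminus(A+K)$. Separation gives a continuous positive functional $w$ with $\beta=\min_Bw<\alpha=\min_Aw$.

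Take $k\in\operatorname{int}K$ and $M\ge\max_{A\cup B}w$. Put $J=[\alpha,M]k$ and $D=[\beta-\alpha,0]k$. Apply $y\mapsto w(y)k$ and take the union with $J$:

$$J\preceq w(B)k\cup J\le^sJ+D.$$

By additivity, $J\preceq J+ND$ for all $N$. Dividing by $N$ and passing to the limit gives $\{0\}\preceq D$, and hence $\{0\}\preceq tD$ for $t>0$. If $A'\le^uB'$ are compact, then $A'\preceq A'+tD\le^sB'$ for large $t$. ∎

The maps used in Theorem 4.1 for $L^p$ are continuous order automorphisms, and so are translations. Conversely, every continuous isotone map preserves $\le^l$, $\le^u$ and $\le^s$. Hence:

**Corollary 4.1.** On $L^p[0,1]$, $1\le p<\infty$, the natural criteria preserved by all continuous order automorphisms are exactly $\le^l$, $\le^u$ and $\le^s$.

## 5. Classification Problem for Ordinal Criteria

Let $Z=\mathbf R^n$ and $K=\mathbf R^n_+$, with unit vectors $e_i$. A natural criterion is *ordinal* if it is preserved by every map $(\phi_1(x_1),\dots,\phi_n(x_n))$ with increasing bijections $\phi_i$ of $\mathbf R$. It then does not depend on the scale on which each objective is measured. By (N2), continuous nondecreasing $\phi_i$ may also be used.

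**Definition 5.1. (Projection Criteria)** For nonempty $I\subset\{1,\dots,n\}$, write $A\le^l_IB$ or $A\le^u_IB$ if the projections to $\mathbf R^I$ are so related. A *complex* is a possibly empty family of such sets $I$, closed under taking nonempty subsets. Let $\Delta=(\Delta^l,\Delta^u)$ be a pair of complexes whose union contains all singletons. Define

$$A\preceq_\Delta B\iff A\le^l_IB\ \text{ for } I\in\Delta^l,\quad\text{and}\quad A\le^u_IB\ \text{ for } I\in\Delta^u.$$

**Definition 5.2. (Two Further Criteria)**

$$A\preceq^*B\iff A\le^uB\ \text{ and }\ B+K\subset(A+K)\cup(B-K);$$

$$A\preceq_*B\iff-B\preceq^*-A.$$

Each $\preceq_\Delta$ is an ordinal criterion satisfying (N4). For $\preceq^*$, axioms (N1), (N3) and ordinal invariance follow from the definition. If $A\preceq^*B\preceq^*C$, a point of $(C+K)\setminus(C-K)$ lies in $(B+K)\setminus(B-K)$, and hence in $A+K$. So $\preceq^*$ is transitive. If $b+k$ violates the inclusion, then $b'+k$ violates it for nearby sets and $b'$ near $b$. This gives (N2).

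For $n=2$, the relation $\preceq^*$ fails (N4), because

$$\{e_1,e_2\}\preceq^*\{0,1\}^2,\qquad\{e_1,e_2\}\not\preceq^*\{0,e_1,e_2\}.$$

It also differs from $\preceq_*$, since it does not imply $\le^l$. So relays of length greater than one are already needed for two objectives.

**Theorem 5.1. (Classification)**

(a) For every $n$, the ordinal criteria satisfying (N4) are exactly the criteria $\preceq_\Delta$, and these are distinct.

(b) For $n=1$, the ordinal criteria are $\le^l$, $\le^u$ and $\le^s$. For $n=2$ there are exactly twenty: the eighteen criteria $\preceq_\Delta$, together with $\preceq^*$ and $\preceq_*$.

(c) For $n\ge3$, there are continuum many ordinal criteria.

An implication between two natural criteria on $\mathbf R^n$ need only be checked on finite sets. Indeed, let $A_\varepsilon\subset A$ and $B_\varepsilon\subset B$ be finite and $\varepsilon$-dense in the maximum norm. Then $A_\varepsilon-\varepsilon1\le^sA$ and $B\le^sB_\varepsilon+\varepsilon1$, so Proposition 2.1 and (N2) apply.

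Given an ordinal criterion $\preceq$, let $\Delta^l$ consist of the sets $I$ for which $\preceq$ implies $\le^l_I$. Define $\Delta^u$ likewise. Both are complexes. A *grid* is a product of finite subsets of $\mathbf R$.

**Lemma 5.1.**

(a) Let $I\notin\Delta^l$ be nonempty, and let $h_i>0$ for $i\in I$. If a finite set $V$ contains the points $x+h_ie_i$, $i\in I$, and $x+\sum_Ih_ie_i$, then $V\preceq V\cup\{x\}$.

(b) If $A$ lies in a grid $Q$, then $A\preceq Q^l(A)$, where $Q^l(A)=\{x\in Q:A\le^l_I\{x\}\text{ for all }I\in\Delta^l\}$.

*Proof.* (a) Take $A\preceq B$ and $b\in B$ such that every $a\in A$ has $a_i>b_i$ for some $i\in I$. By compactness, we may require $a_i\ge b_i+\delta$. Apply the map $\phi$ with coordinates $\phi_\delta(x_i-b_i)$ for $i\in I$ and $0$ otherwise. With $e_I=\sum_Ie_i$,

$$\{e_i:i\in I\}\cup\{e_I\}\le^s\phi(A)\cup\{e_I\}\preceq\phi(B)\cup\{e_I\}\le^s\{0,e_I\}.$$

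Rescale, and take the union with $V$.

(b) Start with $V=Q\cap(A+K)$, so that $A\le^sV$. Add the remaining points of $Q^l(A)$ one at a time, always choosing a maximal one $x$. Let $I$ be the set of coordinates in which $x$ is below the top point of $Q$. Since $x\notin A+K$, the set $I$ is nonempty and does not belong to $\Delta^l$. All other points of $Q$ above $x$ already lie in $V$, so (a) applies. ∎

If $\{i\}$ belonged to neither complex, Lemma 5.1 (a) and its dual would give $\{e_i\}\preceq\{0,e_i\}\preceq\{0\}$. So $\preceq_\Delta$ is defined, and $\preceq$ implies it.

*Proof of Theorem 5.1 (a).* Let $A\preceq_\Delta B$ be finite sets in a grid $Q$. Then $A\cup B\subset Q^l(A)$, so Lemma 5.1 (b) and (N4) give $A\preceq A\cup B$. Dually, $A\cup B\preceq B$.

For any pair $\Delta$, the relation $\{e_i:i\in I\}\preceq_\Delta\{0,e_I\}$ holds exactly when $I\notin\Delta^l$. This and its dual recover $\Delta$ from $\preceq_\Delta$. ∎

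*Proof of Theorem 5.1 (b).* Suppose first that both complexes contain only singletons. Let $A\preceq_\Delta B$ be finite, and let $Q$ be the smallest grid containing them. Then $Q^l(A)=Q$, so $A\preceq Q$. Dually, $Q\preceq B$. Hence $\preceq$ equals $\preceq_\Delta$. This settles $n=1$.

Let $n=2$. If both complexes contain $\{1,2\}$, then $\preceq$ is $\le^s$. By duality, the remaining case is $\{1,2\}\in\Delta^u\setminus\Delta^l$. It splits according to whether

$$\{e_1,e_2\}\preceq\{0,e_1,e_2\}.\tag{5}$$

*Suppose that (5) holds.* Let $A\preceq_\Delta B$ be finite. By (5), rescaling and (N3), we may successively adjoin coordinatewise minima to $A$, until $\inf A$ is present. By Lemma 5.1 (a), we may then adjoin points obtained by lowering any coordinate $i$ with $\{i\}\notin\Delta^l$. We get $A\preceq A'$, where $A'\subset A-K$ contains a point below all of $B$. Thus $A'\le^sB$, and $\preceq$ equals $\preceq_\Delta$.

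*Suppose that (5) fails.* We show that $\preceq$ equals $\preceq^*$. Let $A\preceq B$, so that $A\le^uB$. Assume that some $x\in B+K$ lies outside $(A+K)\cup(B-K)$. Every point of $A$ exceeds $x$ by a fixed $\delta>0$ in some coordinate. Every point of $A\cup B$ is smaller than $x$ in some coordinate. So the map $y\mapsto(\phi_\delta(y_i-x_i))_i$ sends $A$ into $\{e_1,e_2\}$, and sends $B$ onto a subset of $[0,e_1]\cup[0,e_2]$ containing $0$. Taking the union with $\{e_1,e_2\}$ and using Proposition 2.1 gives (5), a contradiction.

Conversely, let $A\preceq^*B$ be finite sets in a grid $Q$. Put

$$W=Q\cap(B-K)\cap((A\cup B)+K),\qquad V=W\cap(A+K).$$

Then $A\le^sV$ and $W\le^sB$. Add the points of $W\setminus V$ one at a time, always choosing a maximal one $x$. For small $\varepsilon>0$, the point $x+\varepsilon1$ lies in $(B+K)\setminus(A+K)$, hence below some $b\in B$. The points $(b_1,x_2)$, $(x_1,b_2)$ and $b$ lie in $W$, and by maximality they are already in $V$. Lemma 5.1 (a) adds $x$. Therefore $A\preceq W\preceq B$.

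Finally, there are five complexes on $\{1,2\}$. Of the 25 pairs, $25-4-4+1=18$ contain both singletons in their union. ∎

*Proof of Theorem 5.1 (c).* A separable metric space has at most continuum many closed subsets, so it suffices to construct that many criteria. In $\mathbf Z^3$, put

$$p_1(t)=(-t,t,t+1),\quad p_2(t)=(t+1,-t,t),\quad p_3(t)=(t,t+1,-t).$$

For $k\ge1$, let $q_k=(-k,k+1,k+1)$ and

$$A_k=\{p_i(t):i=1,2,3,\ t=0,\dots,k\}\cup\{q_k\},\qquad B_k=A_k\cup\{0\}.$$

The points $p_i(0)$ are the three unit vectors. A point of $B_k$ whose two coordinates other than the $i$-th are positive is some $p_i(t)$, or is $q_k$ with $i=1$.

*Claim 1.* Let $z\in\mathbf Z^3$ lie below a point of $B_k$, and let $B_k\le^l_I\{z\}$ whenever $|I|=2$. Then $z\in B_k$.

If $z\ge0$, the point above it is $0$ or a unit vector, and so is $z$. Otherwise $z_i=-t<0$ for some $i$. The two pairs $I$ containing $i$ give $t\le k$ and $z\ge p_i(t)$. The only points of $B_k$ above $p_i(t)$ are $p_i(t)$ itself and, when $(i,t)=(1,k)$, the point $q_k=p_1(k)+e_2$. This proves the claim.

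*Claim 2.* Let $\psi=(\psi_1,\psi_2,\psi_3)$, with nondecreasing $\psi_i:\mathbf Z\to\mathbf Z$. If $\psi(0)=0$ and $\psi(A_j)\subset A_k$, then $j=k$.

The unit vectors show that $\psi_i(1)=1$. Let $1\le t\le j$, and suppose that $\psi_i(t)=t$ for all $i$. With indices taken cyclically, coordinate $i+1$ of $\psi(p_i(t))$ equals $t$, and coordinate $i+2$ is positive. For $i=2$, this forces $\psi(p_2(t))=p_2(t)$ and $t\le k$. It then forces $\psi(p_i(t))=p_i(t)$ for all $i$. So every $\psi_i$ fixes $-t$ and $t+1$. By induction $\psi(q_j)=q_j$. Hence $q_j\in A_k$, and $j=k$.

*The criteria.* Define open subsets of $\mathbf R^3$ by

$$P_k=\{x:\text{whenever }|I|=2,\text{ some }b\in B_k\text{ has }x_i>b_i-\tfrac13\text{ for all }i\in I\},$$

$$Q_k=\{x:\text{some }b\in B_k\text{ has }x_i<b_i+\tfrac13\text{ for all }i\}.$$

Put $g(x)=\min\{\frac23,\max\{\frac13,x_1,x_2,x_3\}\}$. Write $A\preceq_0B$ if $A\le^uB$ and $A\le^l_IB$ whenever $|I|\le2$.

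For $M\subset\{1,2,\dots\}$, let $A\preceq_MB$ mean that $A\preceq_0B$ and that

$$\phi(A\cup B)\subset P_k\cap Q_k\ \Longrightarrow\ \min_Ag\circ\phi\le\min_Bg\circ\phi\tag{6}$$

for all $k\in M$ and all maps $\phi(x)=(\phi_1(x_1),\phi_2(x_2),\phi_3(x_3))$ with increasing bijections $\phi_i$.

If $A\preceq_0B\preceq_0C$, $\phi(A)\subset P_k$ and $\phi(C)\subset Q_k$, then $\phi(B)\subset P_k\cap Q_k$. So $\preceq_M$ is transitive. It is closed because $P_k\cap Q_k$ is open. Axioms (N1), (N3) and ordinal invariance are immediate.

Regard $A_j$ and $B_j$ as subsets of $\mathbf R^n$ by appending zeros. Then $A_j\preceq_0B_j$. If $j\in M$, taking $k=j$ and every $\phi_i$ the identity violates (6) for this pair.

Conversely, suppose that (6) fails for this pair, for some $k\in M$ and $\phi$. Choose $\tau$ with $g(\phi(0))<\tau<\min_{A_j}g\circ\phi$, so that $\frac13<\tau<\frac23$. Put $\psi_i=\lceil\phi_i-\tau\rceil$. Since $\phi(B_j)\subset P_k\cap Q_k$, Claim 1 gives $\psi(B_j)\subset B_k$. Moreover $\psi(0)\le0$, so $\psi(0)=0$, while every point of $\psi(A_j)$ has a positive coordinate. Claim 2 gives $j=k\in M$.

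Thus $A_j\preceq_MB_j$ exactly when $j\notin M$, and the criteria $\preceq_M$ are distinct. ∎
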